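# Mixing Points on an Interval with Any Unbiased Resampling Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Place $n$ dots on the unit interval, and repeatedly move a random dot to the point a random fraction $U$ of the way from its left neighbor to its right neighbor. For every fixed law of $U$ that has a density and mean $1/2$, we determine the total variation mixing time up to an additive $O(n^{3-c})$. There is a cutoff at $n^3\log n/\pi^2$, with window $n^3$ and a Gaussian profile that depends on the law only through its variance. Under the same assumptions we find the distance from stationarity, up to $o(1)$, at every time and from every starting state. The proof compares the chain with a Gaussian one, and uses neither reversibility nor a formula for the stationary distribution.

## 1 Introduction

Local Markov chains on continuous spaces are a standard tool for sampling configurations of particles, but few have been analyzed sharply. A basic test case is "$n$ dots on an interval," which is equivalent to a chain on hard rods in one dimension. Its states are the sequences $0=x_0\le x_1\le\dots\le x_n\le x_{n+1}=1$. A step picks $k\in\{1,\dots,n\}$ uniformly, draws $U$ from a law $\nu$ on $[0,1]$, and replaces $x_k$ by $(1-U)x_{k-1}+Ux_{k+1}$.

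For uniform $\nu$, Randall and Winkler [14] proved that the mixing time is $\Theta(n^3\log n)$. Caputo, Labbé and Lacoin [5], working in continuous time, sharpened this to $(1+o(1))\,n^3\log n/\pi^2$ steps. Their theorem covers the laws $\mathrm{Beta}(\alpha,\alpha)$ with $\alpha\ge1$, and their lower bound suggests a window of order $n^3$. Biased Beta laws are studied in [11]. In these cases the chain is reversible with respect to an explicit Dirichlet distribution. The upper bound in [5] draws on this structure through the FKG and censoring inequalities.

The Beta laws are exceptional: no other density makes the dynamics reversible for a measure of product type (see [8] and [5, Remark 6]). For general $\nu$ with mean $1/2$ and variance less than $1/4$, Grigo, Khanin and Szász [8] proved that the stationary distribution is unique and bounded the rate of convergence in Wasserstein distance. General splitting laws have also been treated on the complete graph [6], again in Wasserstein distance. Outside the Beta family the stationary distribution is not explicit, and we know of no result giving even the order of the total variation mixing time on the interval.

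We show that the Beta structure is not needed. **Throughout, $\nu$ is a fixed law on $[0,1]$ with a density and mean $1/2$.** The density need not be symmetric, bounded, or positive on any interval. Let $v$ be the variance of $\nu$, and put
$$\alpha=\frac{1-4v}{8v},\qquad N=n+1 .$$
Thus $\nu$ has the same variance as $\mathrm{Beta}(\alpha,\alpha)$. Let $d_x(t)$ be the total variation distance from stationarity after $t$ steps from $x$. Put $d(t)=\sup_xd_x(t)$, and let $t_{\rm mix}(\varepsilon)$ be the least $t$ with $d(t)<\varepsilon$.

**Theorem 1.1.** *Let $\nu$ have a density and mean $1/2$. There is $c>0$ such that, uniformly for $s$ in bounded sets,*
$$d\Big(\Big\lfloor\frac{n^3}{\pi^2}(\log n+s)\Big\rfloor\Big)=\operatorname{erf}\Big(\frac{\sqrt\alpha}{2}\,e^{-s/2}\Big)+O(n^{-c}).$$
*Consequently, for each fixed $\varepsilon\in(0,1)$,*
$$t_{\rm mix}(\varepsilon)=\frac{n^3}{\pi^2}\Big(\log n+\log\frac{\alpha}{4\,(\operatorname{erf}^{-1}\varepsilon)^2}\Big)+O(n^{3-c}).$$

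For the chain of [14] we have $\alpha=1$ and $t_{\rm mix}(1/4)=\pi^{-2}n^3(\log n+1.594\ldots)+O(n^{3-c})$.

Theorem 1.1 follows from a formula valid for all starting states and all times. For $1\le j\le n$ let
$$\theta_j=1-\frac1n\Big(1-\cos\frac{j\pi}N\Big),\qquad a_j(x)=\sqrt{2(\alpha N+1)}\;\sum_{k=1}^N(x_k-x_{k-1})\cos\frac{j\pi(k-\frac12)}N .$$
Define the following distance between two Gaussian measures on $\mathbb R^n$:
$$D_x(t)=\Big\|\bigotimes_{j=1}^n\mathcal N\big(a_j(x)\theta_j^t,\;1-\theta_j^{2t}\big)-\mathcal N(0,1)^{\otimes n}\Big\|_{TV}.$$

**Theorem 1.2.** *Let $\nu$ have a density and mean $1/2$. Then*
$$\sup_x\,\sup_{t\ge0}\,|d_x(t)-D_x(t)|\longrightarrow0\qquad(n\to\infty).$$
*Moreover, there is $c>0$ such that for each $\delta>0$, all $x$ and all $t\ge\delta N^3$,*
$$|d_x(t)-D_x(t)|\le C(\nu,\delta)\operatorname{err}(t),\qquad \operatorname{err}(t):=N^{-c}+e^{-ct/N^3}(\log N)^{-1/4}.$$

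The proof has two parts. First we couple the chain with a Gaussian chain, with a Euclidean error polynomially smaller than the stationary fluctuations. Then we show that such an error can be removed exactly in $o(n^3)$ further steps.

Several ingredients are borrowed. The linear coupling, and the plan of bringing two chains close before matching them, are from [14]. The use of sine eigenfunctions is Wilson's [15]. The dual random walks of Section 2 are standard for the Kipnis–Marchioro–Presutti model [10] and the random average process [2]. Steering one process toward another and paying in relative entropy is known for diffusions [1, 9], and splitting a smooth part off a law is used, for example, in [3]. Gaussian profiles of the same shape are known for the exclusion process on the circle [12] and on tori [7].

## 2 $n$ Dots on an Interval

From now on we stretch the interval to $[0,N]$, so that $x_0=0$ and $x_N=N$. The numbers $a_j(x)$ still refer to the unstretched state, so $|a_j(x)|\le C\sqrt N$. We take $n$ large. The positive constants $c,C$ may change from line to line. They depend only on $\nu$, except that $C$ may also depend on $\delta$ when a $\delta$ has been fixed. Unmarked norms are Euclidean.

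Let $K$ be the transition kernel, and let $K^t_x$ be the law after $t$ steps from $x$. A *round* is $n$ consecutive steps. The $k$th *gap* is $(\nabla x)_k=x_k-x_{k-1}$, for $1\le k\le N$. A step at dot $k$ redivides the sum of gaps $k$ and $k+1$ in proportions $U$ and $1-U$. The equally spaced state is $\bar x_k=k$.

Each step multiplies the state by a random stochastic matrix indexed by $\{0,\dots,N\}$. Thus $X(t)=A_tX(0)$, where $A_t$ is a product of $t$ independent such matrices. Applying the same $A_t$ to two states is the *linear coupling*. The difference of two states lies in $H=\{h:h_0=h_N=0\}\cong\mathbb R^n$.

We have $\mathbb EA_t=P^t$, where $P$ is the walk that moves to each neighbor with probability $1/(2n)$ and is absorbed at $0$ and $N$. This matrix fixes $\bar x$. On $H$ it has orthonormal eigenvectors $\phi_j(k)=\sqrt{2/N}\sin(j\pi k/N)$, with eigenvalues $\theta_j$. Summation by parts gives
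$$\langle x-\bar x,\phi_j\rangle=s_j\,a_j(x),\qquad s_j:=\frac{\sqrt{N/(\alpha N+1)}}{2\sin(j\pi/2N)}.$$
We will often use that $1-\theta_j\asymp j^2/N^3$, that $s_j\asymp N/j$, and that $\|x-\bar x\|^2\le N^3$.

**Theorem 2.1.** *The chain has a unique stationary distribution $\sigma$, and converges weakly to it from every state. Under $\sigma$ the gaps have mean $1$, and gaps $i$ and $k$ have covariance $(N\mathbf 1_{i=k}-1)/(\alpha N+1)$. Hence $\sigma$ has mean $\bar x$, and its covariance $\Sigma$ satisfies $\Sigma\phi_j=s_j^2\phi_j$.*

*Proof.* The first assertion is in [8], and we recall the reason. A stationary law exists by compactness and continuity. Uniqueness and convergence follow from $\mathbb E\|A_th\|_1\le\|P^t|h|\|_1\to0$ for $h\in H$.

The first two moments of $X(t)$ obey closed linear recursions that involve only the first two moments of $\nu$. Their limits are therefore the same as for $\mathrm{Beta}(\alpha,\alpha)$. For that law the stationary gaps are $N$ times a $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vector, which has the stated moments. It follows that the $a_j$ are centered and uncorrelated, with unit variance. ∎

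The next lemma is a variant of the contraction estimate in [8].

**Lemma 2.2.** *For $h\in H$ and $t\ge1$,*
$$\mathbb E\|A_nh\|^2\le\|h\|^2-c\|\nabla h\|^2,\tag{2.1}$$
$$\sum_{u\ge0}\mathbb E\|\nabla A_uh\|^2\le CN\|h\|^2,\qquad \mathbb E\|\nabla A_th\|^2\le \frac{CN}t\|h\|^2.\tag{2.2}$$

*Proof.* Each row of $A=A_t$ is a probability vector, so
$$\sum_iA_{ki}h_i^2-(Ah)_k^2=\sum_{i<i'}A_{ki}A_{ki'}(h_i-h_{i'})^2 .$$
Sum over $1\le k\le n$ and take expectations. The first term on the left contributes at most $\|h\|^2$, because $P^t$ is symmetric and substochastic on $\{1,\dots,n\}$. In particular $\mathbb E\|A_th\|^2\le\|h\|^2$.

Now let $t=n$ and $k\le n-1$. With probability at least $c$, the only selections from $\{k-1,\dots,k+2\}$ during the round are $k+1$ and then $k$. If these use $U$ and $U'$, then $A_{k,k-1}A_{kk}=(1-U')U'(1-U)$. So $\mathbb E[A_{k,k-1}A_{kk}]\ge c$. In the same way $\mathbb E[A_{kk}A_{k,k+1}]\ge c$ for $k\ge2$. These terms account for every coordinate of $\nabla h$, which proves (2.1). Telescoping (2.1) along each residue class modulo $n$ gives the first part of (2.2).

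For the second part, let a token live on the gaps. When dot $k$ is selected, a token on gap $k$ or $k+1$ goes to $k$ with probability $U$, and to $k+1$ otherwise. Then $(\nabla A_th)_k=\sum_i(\nabla h)_iG_t(i,k)$, where $G_t$ is the token's transition matrix given the steps. The matrix $\mathbb EG_t$ is symmetric.

Two conditionally independent tokens form a Markov chain, with $t$-step kernel $p_t$. Give a pair of positions weight $\mathbb EU^2=\mathbb E(1-U)^2$ if they coincide, and weight $\mathbb EU(1-U)$ otherwise. A step at $k$ resamples the tokens lying in $\{k,k+1\}$ in proportion to these weights, so the pair chain is reversible for them. Therefore the symmetric nonnegative matrix $W(i,i')=\sum_kp_t((i,i'),(k,k))$ has row sums
$$\sum_{i'}W(i,i')\le C\sum_k\sum_{i'}p_t((k,k),(i,i'))=C\sum_k\mathbb EG_t(k,i)=C .$$
Hence $\mathbb E\|\nabla A_th\|^2=\langle\nabla h,W\nabla h\rangle\le C\|\nabla h\|^2$. By the Markov property, $\mathbb E\|\nabla A_th\|^2\le C\,\mathbb E\|\nabla A_uh\|^2$ for every $u\le t$. Averaging over $u$ finishes the proof. ∎

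**Lemma 2.3.** *For $h\in H$, $t\ge1$ and every $j$,*
$$\operatorname{Var}\langle A_th,\phi_j\rangle\le\frac CN\|h\|^2,\qquad \mathbb E\|(A_t-P^t)h\|^2\le C\sqrt{N/t}\;\|h\|^2 .$$

*Proof.* Put $h(u)=A_uh$. Then $(A_t-P^t)h$ is the sum of the martingale differences $P^{t-1-u}(h(u+1)-Ph(u))$. A step at $k$ changes only $h_k$, and by at most $\max(|(\nabla h)_k|,|(\nabla h)_{k+1}|)$. So for any linear map $L$, writing $e_k$ for the coordinate vectors,
$$\mathbb E\|L(A_t-P^t)h\|^2\le\frac2n\sum_{u<t}\max_k\|LP^{t-1-u}e_k\|^2\;\mathbb E\|\nabla h(u)\|^2 .$$
For $L=\langle\cdot,\phi_j\rangle$ the maximum is at most $2/N$, and (2.2) gives the first claim.

For $L=I$ the maximum is at most $\frac2N\sum_j\theta_j^{2(t-1-u)}\le C\sqrt{N/(t-u)}$. Use the first part of (2.2) for $u\le t/2$, and the second part for $u>t/2$. ∎

To measure closeness at a given scale, define
$$\Delta_r(\mu,\mu')=\min\,\Pr(\|X-Y\|>r),$$
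the minimum being over couplings of $X\sim\mu$ and $Y\sim\mu'$. Then $\Delta_0$ is the total variation distance. Gluing couplings gives $\Delta_{r+r'}(\mu,\mu'')\le\Delta_r(\mu,\mu')+\Delta_{r'}(\mu',\mu'')$.

## 3 The Gaussian Approximation

Let $\Sigma_t=\Sigma-P^t\Sigma P^t$, which has eigenvalues $s_j^2(1-\theta_j^{2t})$. The laws
$$Q^t_x=\mathcal N\big(\bar x+P^t(x-\bar x),\,\Sigma_t\big)$$
are the $t$-step laws of a Markov chain $Q$ on $\bar x+H$, with stationary law $\Gamma=\mathcal N(\bar x,\Sigma)$. In the coordinates $a_j$ we see that $D_x(t)=\|Q_x^t-\Gamma\|_{TV}$.

With $\tau=t/N^3$ we have $s_j^2(\theta_j^{-2t}-1)\ge cN^2\tau e^{c\tau}$ for every $j$. Hence
$$\|Q^t_y-Q^t_{y'}\|_{TV}\le\|\Sigma_t^{-1/2}P^t(y-y')\|\le C\tau^{-1/2}e^{-c\tau}\,\frac{\|y-y'\|}N .\tag{3.1}$$

We fix the scales
$$\gamma=\tfrac1{200},\qquad r_0=N^{1-\gamma},\qquad \ell=\lceil N^{5/2}\rceil,\qquad m=\lceil N^{2-\gamma/2}\rceil,\qquad T=4nm .$$
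Stationary fluctuations have Euclidean size $N$. In this section we compare $K$ with $Q$ at the smaller scale $r_0$.

Let $B_t=A_t\bar x-\bar x$, which has mean zero. The chain started at $x=\bar x+h$ satisfies
$$X(t)=\bar x+P^th+B_t+(A_t-P^t)h.\tag{3.2}$$
More generally, cut time into blocks at $0=t_0<t_1<\dots<t_p=t$. Let $A^{(i)}$ be the matrix of block $i$, let $B^{(i)}=A^{(i)}\bar x-\bar x$, and let $h(u)=X(u)-\bar x$. Iterating (3.2) gives $h(t)=P^th(0)+S+R$, where
$$S=\sum_iP^{t-t_i}B^{(i)},\qquad R=\sum_iP^{t-t_i}\big(A^{(i)}-P^{t_i-t_{i-1}}\big)h(t_{i-1}).$$
The terms of $S$ are independent, and those of $R$ are martingale differences. Write $R^{\bar x}$ and $R^\sigma$ for $R$ when the chain starts at $\bar x$ and from $\sigma$, respectively.

For the stationary chain, $P^th(0)$, $S$ and $R^\sigma$ are uncorrelated. Indeed, the only cross terms not removed by the martingale property pair the $i$th terms of $S$ and $R^\sigma$. These vanish because $h(t_{i-1})$ is centered and independent of block $i$. Thus
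$$\Sigma_t=\operatorname{Cov}S+\operatorname{Cov}R^\sigma.\tag{3.3}$$
Taking a single block shows that $\operatorname{Cov}B_t\preceq\Sigma_t\preceq\Sigma$, and so $\mathbb E\|B_t\|^2\le CN^2$. Together with (3.2) and Lemma 2.3, it also shows that from any state $x$,
$$\operatorname{Var}\langle X(t),\phi_j\rangle\le C\min(t/N,\,N^2)+C\|x-\bar x\|^2/N.\tag{3.4}$$

**Lemma 3.1.** *For $u\le2\ell$ and every $j$, we have $\mathbb E\langle B_u,\phi_j\rangle^4\le CN^{3.2}$.*

*Proof.* The martingale $Z_w=\theta_j^{u-w}\langle B_w,\phi_j\rangle$, $0\le w\le u$, has increments bounded by $\sqrt{8N}$. Let $v_w=\operatorname{Var}(Z_{w+1}\mid\mathcal F_w)$ and $V=\sum_{w<u}v_w$. Burkholder's inequality [4, Theorem 21.1] states that
$$\mathbb EZ_u^4\le C\,\mathbb EV^2+C\,\mathbb E\max_w|Z_{w+1}-Z_w|^4.$$
The last term is at most $CN^2$. For the first, (3.4) and the Markov property give
$$\mathbb EV^2\le2\sum_w\mathbb E\big[v_w\operatorname{Var}(Z_u\mid\mathcal F_w)\big]\le C\sum_w\mathbb E\big[v_w\,(N^{3/2}+\|B_w\|^2/N)\big].$$

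Since $B_w(k)=\sum_iA_w(k,i)(i-k)$, Jensen's inequality gives, for each $q\ge2$,
$$\mathbb E|B_w(k)|^q\le\sum_iP^w(k,i)|i-k|^q\le C_qN^{3q/4}.$$
So $\|B_w\|_\infty\le N^{0.8}$ outside an event of probability at most $N^{-10}$. That event contributes $O(1)$ to the sum, because $v_w\le8N$ and $\|B_w\|^2\le N^3$. Finally $\mathbb EV\le CN^{3/2}$ by (3.4). Thus $\mathbb EV^2\le CN^{1.6}\,\mathbb EV+C\le CN^{3.1}$. ∎

We will use Yurinskii's coupling in the following form.

**Lemma [13, Chapter 10, Theorem 10].** *Let $\xi_i$ be finitely many independent centered vectors in $\mathbb R^J$ with finite third moments. Let $r>0$, and put $\beta=Jr^{-3}\sum_i\mathbb E\|\xi_i\|^3$. Then $\sum_i\xi_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3r$ with probability at most $C_0\beta(1+|\log\beta|/J)$. The constant $C_0$ is absolute.*

**Lemma 3.2.** *For $t\ge\ell$ we have $\Delta_{r_0}(K^t_{\bar x},Q^t_{\bar x})\le CN^{-\gamma}$. Also $\Delta_{2r_0}(\sigma,\Gamma)\le CN^{-\gamma}$.*

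*Proof.* Use blocks with lengths between $\ell$ and $2\ell$, so that $\sum_i\theta_1^{t-t_i}\le CN^{1/2}$. Let $\Pi$ be the projection onto the span of $\phi_1,\dots,\phi_J$, where $J=\lceil N^{3\gamma}\rceil$. By Lemma 3.1,
$$\sum_i\mathbb E\|\Pi P^{t-t_i}B^{(i)}\|^3\le CN^{1/2}J^{3/2}N^{2.4}.$$
Apply Yurinskii's coupling with $r=r_0/6$, for which $\beta\le CN^{-0.1+10.5\gamma}\le CN^{-9\gamma}$. We obtain a centered Gaussian $G_1$ with the covariance of $\Pi S$, such that $\|\Pi S-G_1\|\le r_0/2$ except with probability $CN^{-\gamma}$.

Add independent centered Gaussians $G_2$ and $G_3$, with covariances $\operatorname{Cov}(\Pi R^\sigma)$ and $(I-\Pi)\Sigma_t$. By (3.3), $G_1+G_2+G_3\sim\mathcal N(0,\Sigma_t)$. On the other side,
$$B_t=\Pi S+\Pi R^{\bar x}+(I-\Pi)B_t .$$

From either start, $\mathbb E\|h(u)\|^2\le CN^2$ at all times. By Lemma 2.3, the vectors $\Pi R^{\bar x}$ and $G_2$ therefore have mean square at most $CJN^{3/2}$. The vectors $(I-\Pi)B_t$ and $G_3$ have mean square at most $\sum_{j>J}s_j^2\le CN^2/J$. By Markov's inequality, all four have norm at most $r_0/8$ except with probability $CN^{-\gamma}$. This proves the first claim.

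The second follows by letting $t\to\infty$, since weak convergence implies convergence in $\Delta_{r_0/2}$. ∎

For a general starting state, put $M_x(t)=\max_j|a_j(x)|\,\theta_j^t$.

**Lemma 3.3.** *Fix $\delta>0$. Suppose that $t\ge\delta N^3$, that $M_x(t)\le N^{\gamma/4}$, and that $|u-t|\le T$. Then*
$$|D_x(u)-D_x(t)|\le CN^{-c}\qquad\text{and}\qquad\Delta_{2r_0}(K^u_x,Q^u_x)\le C\operatorname{err}(t).$$

*Proof.* For $j>\log N$, both $\theta_j^u$ and $\theta_j^t$ are below $N^{-10}$. For $j\le\log N$, we have $|\theta_j^{u-t}-1|\le CN^{-\gamma/2}\log^2N$. Hence $M_x(u)\le N^\gamma$. Also, between times $t$ and $u$, the means and variances in the definition of $D_x$ change by at most $CN^{-\gamma/4}\log^3N$ in total. The variances are bounded below, so comparing one coordinate at a time proves the first claim.

Write $h=x-\bar x$, $\tau=u/N^3$, $u_1=\lceil u/2\rceil$ and $u_2=u-u_1$. We treat the two halves of the run separately.

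*The second half.* We have $\|P^uh\|\le CN^{1+\gamma}$, so $\|P^{u_1}h\|^2\le\|h\|\,\|P^uh\|\le CN^{5/2+\gamma}$. By (3.2) and Lemma 2.3, it follows that $\mathbb E\|X(u_1)-\bar x\|^2\le CN^{5/2+\gamma}$.

Now apply (3.2) to the last $u_2$ steps. Its final term has mean square at most $CN^{3/2+\gamma}$, by Lemma 2.3. Its term $B_{u_2}$ is independent of $X(u_1)$, and Lemma 3.2 lets us replace it by a Gaussian that is also independent of $X(u_1)$. Therefore
$$\Delta_{2r_0}(K_x^u,\;K_x^{u_1}Q^{u_2})\le CN^{-\gamma}.$$

*The first half.* By (3.2) and Lemma 3.2, we can couple $X(u_1)$ with $Z\sim Q_x^{u_1}$ so that
$$\|X(u_1)-Z\|\le r_0+\|(A_{u_1}-P^{u_1})h\|$$
except with probability $CN^{-\gamma}$. Lemma 2.3 and (3.1) then give
$$\|K_x^{u_1}Q^{u_2}-Q_x^u\|_{TV}\le CN^{-\gamma}+Ce^{-c\tau}\|h\|/N^{3/2}.$$

It remains to bound $\|h\|^2=\sum_js_j^2a_j^2$. Let $j_0=c\sqrt{(\log N)/\tau}$, with $c$ small. For $j\le j_0$ we have $|a_j|\le N^\gamma\theta_j^{-u}\le N^{1/4}$. For $j>j_0$ we use $|a_j|\le C\sqrt N$. Thus $\|h\|^2\le CN^{5/2}+CN^3/j_0$, and so
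$$\|h\|/N^{3/2}\le CN^{-1/4}+C(\tau/\log N)^{1/4}.$$
Combining the two halves proves the second claim. ∎

## 4 The Upper Bound

The following lemma turns closeness at scale $r_0$ into closeness in total variation, in $T=o(n^3)$ steps.

**Lemma 4.1.** *For every distribution $\mu$ on states,*
$$\|\mu K^T-\sigma\|_{TV}\le\Delta_{4r_0}(\mu,\sigma)+CN^{-\gamma/2}.$$

There are two phases. In the first we steer a stationary chain $Y$ toward the given chain $X$, gently enough that the law of $Y$ hardly changes. In the second we match the dots exactly, from left to right.

Steering is cheap where $Y$ has room to move. To quantify this, for $\kappa>0$, a state $y$ and $h\in H$, define
$$w_k=\min\big(1,\kappa(\nabla y)_k^2\big),\qquad\mathcal E_y(h)=\|\nabla h\|^2+\sum_{k=1}^{n-1}w_kh_k^2,\qquad\Lambda_\kappa(y)=\min_{h\ne0}\frac{\mathcal E_y(h)}{\|h\|^2}.$$

**Lemma 4.2.** *For all $\kappa,\lambda,r,r'>0$ and every $\mu$,*
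$$\Delta_{r'}(\mu K^{nm},\sigma)\le\Delta_r(\mu,\sigma)+C\sqrt\kappa\,r+2\sigma(\Lambda_\kappa<\lambda)+(r/r')^2e^{-c\lambda m}.$$

*Proof.* The density $f$ of $\nu$ may be too rough to shift cheaply. We begin by showing that two successive moves produce a law with a smooth part.

*A smooth part.* For $a\in[0,\frac12]$ and independent $U,U'\sim\nu$, the variable $W=U'(a+(1-a)U)$ has density
$$q_a(w)=\int\frac1{1-a}\,f\Big(\frac{z-a}{1-a}\Big)f\Big(\frac wz\Big)\frac{dz}z .$$
Fix, for the rest of this section, $b\in(0,\frac12)$ with $\nu([b,1-b])\ge0.9$. Replacing $f$ by $\min(f,1)\mathbf 1_{[b,1-b]}$ gives a lower bound for $q_a(w)$. This lower bound is jointly continuous in $a$ and $w>0$, by the $L^2$-continuity of translations and dilations. It has positive integral for each $a$. By compactness, there are $\rho>0$ and a step function $a\mapsto z_a$ such that $q_a\ge\rho$ on $[z_a-2\rho,z_a+2\rho]$.

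Let $\psi_a(w)=(\rho-|w-z_a|)_+$. Given $W$, toss a coin $\chi\in\{0,1\}$ with success probability $\psi_a(W)/q_a(W)$, so that $\Pr(\chi=1)=\rho^2$. For $|\beta|\le\rho$, the variable $W+\chi\beta$ lies in $[0,1]$ and has density $q_a-\psi_a+\psi_a(\cdot-\beta)$. Its relative entropy with respect to $q_a$ is at most
$$\int\frac{(\psi_a(w-\beta)-\psi_a(w))^2}{q_a(w)}\,dw\le4\beta^2.\tag{4.1}$$

*One round.* Let the chains be at $x$ and $y$, put $h=x-y$, and suppose $\kappa\|h\|^2\le1$. Generate a round of the linear coupling, with matrix $A$. Call $k\in\{1,\dots,n-1\}$ *active* if the selections from $\{k-1,\dots,k+2\}$ during the round are exactly $k,k+1,k,k+1$, in that order. This has probability at least $c$. The pairs $\{k,k+1\}$ of distinct active $k$ are disjoint. Their moves affect no other dot during the round, since dots $k-1$ and $k+2$ are not selected.

Let $k$ be active, with reals $U_1,\dots,U_4$, and put $g=y_{k+2}-y_{k-1}$. If $g=0$ then $w_k=0$, and we leave the pair alone. Otherwise rescale $[y_{k-1},y_{k+2}]$ to $[0,1]$. In $Y$, the first move puts dot $k$ at some $a\le U_1$. At the end of the round, dots $k$ and $k+1$ are at
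$$W=U_3\big(a+(1-a)U_2\big)\qquad\text{and}\qquad W+(1-W)U_4 .$$

If $U_1\le\frac12$, toss the coin $\chi_k$ described above. In both expressions, replace $W$ by
$$W+\chi_k\beta_k,\qquad\beta_k=\epsilon\,w_kh_k/g .$$
Here $\epsilon\le\min(\rho,\frac14)$ is a constant chosen below. In all other cases put $\chi_k=0$. The chain $X$ is not altered. Since $w_k\le\min(1,\kappa g^2)$, we have $\beta_k^2\le\epsilon^2\kappa\,w_kh_k^2\le\rho^2$, so the shift is allowed.

Condition on the selections, and on all the reals except the $U_2,U_3$ of the active pairs. The variables $W$ are then independent, and they determine the outcome of the round for $Y$. By (4.1) and convexity, the law of the new state of $Y$ has relative entropy at most
$$4\kappa\,\mathcal E_y(h)\tag{4.2}$$
with respect to $K^n_y$.

The new difference is
$$h'=Ah-\sum_k\chi_k\,\epsilon w_kh_k\,\big(e_k+(1-U_4)e_{k+1}\big),$$
where each term uses its own $U_4$. Let $o_k=\sum_{i=k}^{k+2}|(\nabla h)_i|$. For active $k$, both $(Ah)_k$ and $(Ah)_{k+1}$ are averages of $h_{k-1},\dots,h_{k+2}$, so they lie within $o_k$ of $h_k$. A term with $\chi_k=1$ therefore changes the squared norm by at most
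$$\epsilon w_k\big(-2h_k^2+4|h_k|o_k+2\epsilon h_k^2\big)\le\epsilon w_k\big(-h_k^2+8o_k^2\big).$$
Now $\sum_ko_k^2\le9\|\nabla h\|^2$, and $\Pr(\chi_k=1)\ge c$ whenever $w_k>0$. Choose $\epsilon$ so that $72\epsilon$ is at most half the constant in (2.1). We obtain
$$\mathbb E\|h'\|^2\le\|h\|^2-c\,\mathcal E_y(h)\le e^{-c\Lambda_\kappa(y)}\|h\|^2.\tag{4.3}$$

*Many rounds.* We may assume $\kappa r^2\le1$, as otherwise the lemma is trivial. Start from a coupling attaining $\Delta_r(\mu,\sigma)$. Let $Y^i$ and $h^i$ be the state of $Y$ and the difference after $i$ rounds. On the event $E=\{\|h^0\|\le r\}$, steer until the first $i$ with $\kappa\|h^i\|^2>1$, and call this index $\zeta$. At all other times use the plain linear coupling. The chain $X$ has law $\mu K^{nm}$ after $m$ rounds.

By (4.3), $\|h^{i\wedge\zeta}\|^2\mathbf 1_E$ is a supermartingale. This gives
$$\Pr(E,\ \zeta\le m)\le\kappa r^2,\qquad \mathbb E\Big[\mathbf 1_E\sum_{i<\zeta\wedge m}\mathcal E_{Y^i}(h^i)\Big]\le Cr^2 .$$
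Given the past of $Y$ alone, the law of its next state is a mixture of steered and unsteered laws. By (4.2), convexity and the chain rule, the law of $(Y^0,\dots,Y^m)$ has relative entropy at most $C\kappa r^2$ with respect to that of the true stationary chain. By Pinsker's inequality, the two path laws are within $C\sqrt\kappa\,r$ in total variation.

This has two consequences. First, the law of $Y^m$ is within $C\sqrt\kappa\,r$ of $\sigma$. Second, by Markov's inequality for the stationary chain, $\sum_{i<m}\Lambda_\kappa(Y^i)\ge\lambda m/2$ except with probability $2\sigma(\Lambda_\kappa<\lambda)+C\sqrt\kappa\,r$.

Finally, (4.3) shows that $\mathbf 1_E\|h^i\|^2\exp\big(c\sum_{i'<i}\Lambda_\kappa(Y^{i'})\big)$, stopped at $\zeta$, is a supermartingale. Hence
$$\Pr\Big(E,\ \zeta>m,\ \sum_{i<m}\Lambda_\kappa(Y^i)\ge\frac{\lambda m}2,\ \|h^m\|>r'\Big)\le(r/r')^2e^{-c\lambda m/2}.$$
Adding these bounds proves the lemma. ∎

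To bound $\Lambda_\kappa$ we need gaps that are not too small, and so far we know only two moments of $\sigma$. We supplement them by following a large gap as the chain runs.

A *marker* sits on a gap and has a target in $\{1,\dots,N\}$. It is *touched* when the selected dot $k$ borders its gap. If then $U\in[b,1-b]$, the marker goes to whichever of gaps $k,k+1$ is nearer the target. Otherwise it goes to the larger of the two new gaps. Either way, its new gap is at least $b$ times its old one.

Let $D$ be the distance from the marker to its target. When $D\ge1$, a step decreases $D$ with probability at least $0.9/n$ and increases it with probability at most $0.1/n$. So it multiplies the conditional mean of $2^D$ by at most $1-\frac1{3n}$. When $D=0$, a step increases $D$ with probability at most $0.2/n$. It follows that
$$\mathbb E\,2^{D(t)}\le2^{D(0)}e^{-t/3n}+3,\qquad\Pr(\text{target not reached by time }t)\le2^{N}e^{-t/3n}.\tag{4.4}$$
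The number of touches in $t$ steps is dominated by a $\mathrm{Binomial}(t,2/n)$ variable. Hence, except with probability $e^{-ct/n}$,
$$\text{up to time $t$ the marker's gap is at least $b^{4t/n}$ times its initial size.}\tag{4.5}$$

**Lemma 4.3.** *Outside a set of $\sigma$-measure $CN^{-0.2}$, we have $\Lambda_\kappa\ge c\min(\kappa,N^{-1.2})$ for all $\kappa>0$, and $\Lambda_\kappa\ge cN^{-0.2}$ for $\kappa=\exp(2N^{0.7})$.*

*Proof.* Partition $\{1,\dots,n-1\}$ into intervals $I$ with $L\le|I|\le2L$, and suppose that $\sum_{k\in I}w_k\ge w$ for each of them. For $i,k\in I$ we have $h_i^2\le2h_k^2+2|I|\sum_{j\in I}(\nabla h)_j^2$. Average over $k$ with weights $w_k$, and sum over $i$ and $I$. Since also $h_n^2=(\nabla h)_N^2$, we get
$$\Lambda_\kappa\ge c\min(w/L,\;L^{-2}).\tag{4.6}$$

First take $L=\lceil N^{0.6}\rceil$. By Theorem 2.1 and Chebyshev's inequality, every $I$ satisfies $\sum_{k\in I}(\nabla y)_k\ge|I|/2$, except with probability $CN/L^2\le CN^{-0.2}$. On this event, Cauchy–Schwarz lets us take $w=\min(1,\kappa L/4)$ in (4.6). This is the first claim.

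On the same event, every index below $n$ is within $2L$ of a gap of size at least $\frac12$. Take a second partition, with $L'=\lceil N^{0.1}\rceil$ in place of $L$. For each of its intervals, let the middle index be the target of a marker started on such a gap. Run the stationary chain for $\lceil N^{0.65}\rceil$ rounds. By (4.4) and (4.5), except with probability $Ce^{-cN^{0.1}}$, every marker ends inside its interval, on a gap of size at least $\exp(-N^{0.7})$. The final state again has law $\sigma$. Applying (4.6) to it, with $L'$ and $w=1$, gives the second claim. ∎

We turn to the second phase. Some gaps may be far smaller than the distance between the two chains, so we control *relative* errors in the gaps.

**Lemma 4.4.** *If $\|x-y\|\le\exp(-N^{1.5})$, then $\|K_x^{22nN}-K_y^{22nN}\|_{TV}\le Ce^{-cN}$.*

*Proof.* Let $h=X-Y$. Call gap $k$ *fine* if $|(\nabla h)_k|\le\exp(-N^{1.4})\,(\nabla Y)_k$.

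*Making all gaps fine.* Run the linear coupling for $12nN$ steps. It never increases $\|h\|_\infty$, and a step between two fine gaps leaves both fine. Start a marker on the largest gap of $y$, which is at least $1$. Send it first to gap $1$, and then to gap $N$. By (4.4) and (4.5), except with probability $Ce^{-cN}$, it completes both trips and its gap stays at least $b^{48N}$.

On this event the marker's gap is always fine. Moreover, whenever a step at $k$ touches the marker, both new gaps are fine, because
$$|h_{k+1}-h_{k-1}|\le2e^{-N^{1.5}}\le e^{-N^{1.4}}(Y_{k+1}-Y_{k-1}).$$
By induction, once the marker has visited gap $1$, all gaps to its left are fine. When it then reaches gap $N$, all gaps are fine, and they remain so.

*Matching one dot.* Let $\nu_1$ be $\nu$ conditioned on $[b,1-b]$, and let $\nu_q$ be its image under multiplication by $q$. Since $\nu$ has a density, there is $\omega_0\in(0,1)$ such that $\|\nu_1-\nu_q\|_{TV}\le0.1$ whenever $|q-1|\le\omega_0$.

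Couple $\nu_1$ and $\nu_q$ by putting their common part on the diagonal and pairing the remainders by quantiles. The mean distance under this coupling is the $L^1$ distance between the two distribution functions, which is at most $|q-1|$. Outside $[b,1-b]$, let the two reals be equal. This gives a coupling of $U,U'\sim\nu$ such that $U'=U$ when $U\notin[b,1-b]$, and
$$\Pr(qU'=U)\ge0.8,\qquad\mathbb E\big[\,|qU'-U|\,;\,U\in[b,1-b]\big]\le|q-1| .$$

*Sweeping.* Let $\omega=\max_k|(\nabla h)_k|/(\nabla Y)_k$, where $0/0=0$. Initially $\omega\le\exp(-N^{1.4})$. We maintain a front $F$, initially $0$, with $X_i=Y_i$ for all $i\le F$. The two chains always select the same dot $k$. We proceed as follows until $F=n$ or $\omega>\omega_0$, and use the linear coupling afterwards.

If $k\notin\{F,F+1\}$, use the linear coupling. This preserves the agreement up to $F$ and does not increase $\omega$.

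If $k\in\{F,F+1\}$, the two resampling intervals have the same left endpoint. Their lengths are $g$ for $Y$ and $qg$ for $X$, where $|q-1|\le\omega$ (take $q=1$ if $g=0$). Use $U$ for $Y$ and $U'$ for $X$, coupled as above. Set $F=k$ if the two dots now agree, and $F=k-1$ otherwise.

In a step of this second kind, $\omega$ can increase only if $U\in[b,1-b]$. In that case the two new gaps of $Y$ are at least $bg$, and the two new values of $|\nabla h|$ are at most $(|q-1|+|qU'-U|)\,g$. Each step therefore multiplies the conditional mean of $\omega$ by at most $1+\frac4{bn}$. By the maximal inequality for supermartingales, $\omega$ exceeds $\omega_0$ within $10nN$ steps with probability at most $\omega_0^{-1}\exp(40N/b-N^{1.4})$.

Meanwhile $F$ increases with probability at least $0.8/n$ and decreases with probability at most $0.2/n$. Each step multiplies the conditional mean of $2^{-F}$ by at most $1-\frac1{5n}$. So the procedure is still running after $10nN$ steps with probability at most $2^ne^{-2N}$. Outside these exceptional events we reach $F=n$, and the chains have coalesced. ∎

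*Proof of Lemma 4.1.* Apply Lemma 4.2 three times in succession, with the following parameters.

| $r$ | $r'$ | $\kappa$ | $\lambda$ |
|---|---|---|---|
| $4r_0$ | $N^{-1}$ | $N^{-2+\gamma}$ | $cN^{-2+\gamma}$ |
| $N^{-1}$ | $\exp(-N^{0.75})$ | $1$ | $cN^{-1.2}$ |
| $\exp(-N^{0.75})$ | $\exp(-N^{1.5})$ | $\exp(2N^{0.7})$ | $cN^{-0.2}$ |

In each row $\sqrt\kappa\,r\le4N^{-\gamma/2}$, and $\sigma(\Lambda_\kappa<\lambda)\le CN^{-0.2}$ by Lemma 4.3. The three values of $\lambda m$ have orders $N^{\gamma/2}$, $N^{0.8-\gamma/2}$ and $N^{1.8-\gamma/2}$, so the last term in Lemma 4.2 is negligible each time. Thus
$$\Delta_{\exp(-N^{1.5})}(\mu K^{3nm},\sigma)\le\Delta_{4r_0}(\mu,\sigma)+CN^{-\gamma/2}.$$
Lemma 4.4 completes the proof, since $3nm+22nN\le T$. ∎

We can now bound $d_x$ from above. Suppose that $t\ge\delta N^3$ and $M_x(t)\le N^{\gamma/4}$. By Lemmas 3.2 and 3.3,
$$\Delta_{4r_0}(K_x^{t-T},\sigma)\le D_x(t-T)+C\operatorname{err}(t)\le D_x(t)+C\operatorname{err}(t).$$
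Lemma 4.1 then gives
$$d_x(t)\le D_x(t)+C\operatorname{err}(t).\tag{4.7}$$

## 5 The Lower Bound

**Lemma 5.1.** *Let $t\ge\delta N^3$. If $M_x(t)\le N^{\gamma/4}$, then $d_x(t)\ge D_x(t)-C\operatorname{err}(t)$. If $M_x(t)>N^{\gamma/4}$, then both $d_x(t)$ and $D_x(t)$ are at least $1-CN^{-c}$.*

*Proof.* In the first case we exchange the roles of the two chains. Lemmas 3.2 and 3.3 give
$$\Delta_{4r_0}(Q^t_x,\Gamma)\le d_x(t)+C\operatorname{err}(t).$$
Run the Gaussian chain for $T$ more steps. By (3.1),
$$D_x(t+T)\le\Delta_{4r_0}(Q_x^t,\Gamma)+C\,(T/N^3)^{-1/2}\,r_0/N .$$
The last term is at most $CN^{-3\gamma/4}$, and Lemma 3.3 lets us replace $D_x(t+T)$ by $D_x(t)$.

In the second case we use the second-moment method, as in [14, 15]. The maximum in $M_x(t)$ is attained at some $j\le\log N$, since $\theta_j^t\le N^{-10}$ for larger $j$. Under both $K_x^t$ and $Q_x^t$, the statistic $a_j$ has mean $a_j(x)\theta_j^t$. Its variance is at most $Cj^2$ under $K_x^t$, by (3.4), and at most $1$ under $Q_x^t$. Under both $\sigma$ and $\Gamma$ it has mean $0$ and variance $1$. By Chebyshev's inequality, both distances are at least $1-CN^{-\gamma/2}\log^2N$. ∎

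*Proof of Theorem 1.2.* The estimate for $t\ge\delta N^3$ is (4.7) together with Lemma 5.1.

For earlier times, let $t_\delta=\lceil\delta N^3\rceil$. Under $Q_x^{t_\delta}$ the coordinate $a_1$ has variance at most $C_1\delta$, where $C_1$ is absolute. Testing on the interval of radius $\delta^{1/3}$ about its mean gives $D_x(t_\delta)\ge1-(C_1+1)\delta^{1/3}$ for every $x$. Both $d_x$ and $D_x$ are nonincreasing, so for $t\le t_\delta$ both are at least $1-(C_1+1)\delta^{1/3}-o(1)$. Let $n\to\infty$, and then let $\delta\to0$. ∎

*Proof of Theorem 1.1.* Let $t=\lfloor\pi^{-2}n^3(\log n+s)\rfloor$. Then $\operatorname{err}(t)=O(n^{-c})$, and
$$\theta_1^t=n^{-1/2}e^{-s/2}\Big(1+O\Big(\frac{\log n}n\Big)\Big),\qquad\theta_j^t\le\theta_2^t=O(n^{-2})\quad(j\ge2).$$
Hence $\sum_{j\ge2}|a_j(x)|\theta_j^t+\sum_j\theta_j^{2t}=O(n^{-1/2})$, uniformly in $x$. Up to this error,
$$D_x(t)=\big\|\mathcal N(a_1(x)\theta_1^t,1)-\mathcal N(0,1)\big\|_{TV}=\operatorname{erf}\Big(\frac{|a_1(x)|\,\theta_1^t}{2\sqrt2}\Big).$$
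The largest value of $|a_1(x)|$ is $\sqrt{2(\alpha N+1)}\cos(\pi/2N)$, attained when all the dots are at one end. This gives the profile. The formula for $t_{\rm mix}(\varepsilon)$ follows because $d$ is nonincreasing and the profile has nonzero derivative in $s$. ∎

## 6 Remarks

Under the same assumptions on $\nu$, Theorem 1.2 locates the mixing time from every starting state. Let $V_x(t)=\sum_ja_j(x)^2\theta_j^{2t}$, and let $t_x$ be the least $t$ with $V_x(t)\le1$. A linear test statistic gives $D_x(t)\ge1-8/V_x(t)$, while for $t\ge n^3$ we have $D_x(t)\le\sqrt{V_x(t)}+C\sum_j\theta_j^{2t}$. Since $V_x(t+u)\le\theta_1^{2u}V_x(t)$, the $\varepsilon$-mixing time from $x$ is $t_x+O_{\nu,\varepsilon}(n^3)$, uniformly in $x$. For example, if all the dots start at the midpoint, then $a_j=0$ for odd $j$. The profile of Theorem 1.1 then appears at time $n^3(\log n+s)/(4\pi^2)$.

Some smoothness assumption on $\nu$ is necessary. Suppose $\nu$ is purely atomic on $(0,1)$, with mean $1/2$, and start all $n\ge2$ dots at a point $u$. The matrix $A_t$ takes countably many values, and for each of them $X(t)$ is an injective function of $u$. So for all but countably many $u$, the law of $X(t)$ is carried by a countable set containing no atom of $\sigma$. Hence $d(t)=1$ for every $t$.

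We have not treated singular continuous laws, laws with both a singular and an absolutely continuous part, or non-Beta laws with mean other than $1/2$.
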